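# The continuous-time loss for nonlinear stochastic dynamics with growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced probability flow inference (UPFI) learns the drift and growth rate of a cell population from snapshots by minimising a sum of unbalanced Sinkhorn divergences. Zhang, Maddu, Qiu and Chardès found the continuous-time limit of this loss, and showed that it has a unique minimiser, for Ornstein–Uhlenbeck processes with quadratic fitness and without entropic regularisation. We remove both restrictions. For nonlinear dynamics with positive $C^1$ marginals, under growth and integrability conditions, the rescaled loss converges to an explicit quadratic functional, uniformly in the entropic parameter $\varepsilon\in[0,\bar\varepsilon]$. The time step and $\varepsilon$ may therefore vanish at any relative rate. We also prove that minimisers of the discrete loss converge strongly to the unique minimiser of the limit. The main tool is a second-order expansion of the unbalanced Sinkhorn divergence that is uniform in $\varepsilon$ and needs neither compact support nor moments.

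## 1 Introduction

Sequencing a cell destroys it, so a developmental time course consists of unpaired samples from a population in which cells change state, divide and die. Zhang, Maddu, Qiu and Chardès [1] proposed UPFI to learn dynamics from such data. Each snapshot is advanced by a candidate drift and growth rate, and the outcome is compared with the next snapshot. Their main theorem identifies the limit of the resulting loss as the snapshots become dense, and shows that the regularised limit has a unique minimiser.

That theorem is proved by expanding a closed formula for Gaussian measures. It is confined to linear drift, quadratic growth and $\varepsilon=0$, and it does not address convergence of minimisers. The algorithm is used with nonlinear models and $\varepsilon>0$. This paper treats that case.

**Population dynamics with growth.** The density of cells on $\mathbb R^d$ obeys
$$\partial_t\rho_t=-\nabla\cdot\big[\rho_tv_t-\nabla\cdot(\rho_tD_t)\big]+g_t\rho_t ,\qquad 0\le t\le T. \tag{1}$$
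We assume throughout that $\rho\in C^1([0,T]\times\mathbb R^d)$ is positive and that $t\mapsto\rho_t$ is continuous in $L^1$. Measures are identified with their densities, and $|\mu|$ denotes total mass.

A *model* is a pair $\theta=(\hat v,\hat g)$ in the Hilbert space $H$ with norm
$$\|\theta\|_H^2=\int_0^T\!\!\int\big(|\hat v_t|^2+\alpha\hat g_t^2\big)\,d\rho_t\,dt,\qquad \alpha>0 .$$
Its probability flow velocity is $\hat u=\hat v-\nabla\cdot\hat D-\hat D\nabla\log\rho$. The diffusivity $\hat D$ is fixed and need not equal $D$. We only use that $\hat u-\hat v$ is independent of $\theta$, so a fixed estimate of the score is also allowed.

**Problem statement.** Fix $\gamma>0$. For finite measures $\mu,\nu$ and $\varepsilon\ge0$, let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the infimum of
$$\mathcal I(\eta)=\int|x-y|^2d\eta+\gamma\,\mathrm{KL}(\eta_1|\mu)+\gamma\,\mathrm{KL}(\eta_2|\nu)+\varepsilon\,\mathrm{KL}(\eta|\mu\otimes\nu)$$
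over finite measures $\eta$ with marginals $\eta_1,\eta_2$. Here $\mathrm{KL}(f\mu|\mu)=\int(f\log f-f+1)\,d\mu$. The unbalanced Sinkhorn divergence [2] is
$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu)+\tfrac\varepsilon2(|\mu|-|\nu|)^2 .$$

Let $h=T/N$ and $t_i=ih$. The prediction $\hat\rho_{t_i}$ is obtained from $\rho_{t_{i-1}}$ by moving and reweighting particles according to $\dot x=\hat u_t(x)$ and $\dot m=\hat g_t(x)m$. Particles that escape to infinity are discarded. The loss of [1] is
$$L_{h,\varepsilon}(\theta)=\sum_{i=1}^NS_\varepsilon(\hat\rho_{t_i},\rho_{t_i})+\lambda h\|\theta\|_H^2 . \tag{2}$$
We ask for the limit of $h^{-1}L_{h,\varepsilon}$ and of its minimisers as $h\to0$, where $\varepsilon$ may depend on $h$.

**Related work.** For $\varepsilon=0$ the divergence is the squared Gaussian Hellinger–Kantorovich distance, whose length metric is the Wasserstein–Fisher–Rao metric [3, 4]. Expansions of KL-unbalanced transport between Gaussians appear in [1, 5].

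For the balanced divergence at fixed $\varepsilon$ on a compact space, second-order expansions were obtained in [6, 7]. Lavenant et al. [8] developed the Hessian into a Riemannian metric, and our formula (4) is the unbalanced counterpart of theirs. The Gaussian case of their metric is computed in [9]. Chains of balanced divergences are shown to Γ-converge, at fixed $\varepsilon$, in [10].

The limit of the balanced Hessian as $\varepsilon\to0$ was established by Mordant and Xu [11] for finitely supported measures. Xu [12] proved it, with error $O(\sqrt\varepsilon)$, for gradient perturbations of bounded, compactly supported densities with finite Fisher information. In both works the size of the perturbation is sent to zero before $\varepsilon$. We know of no earlier expansion for general densities that is uniform in $\varepsilon$.

Like [12], we combine a Taylor expansion of the potential with moment bounds for the self-transport plan. The duality, contraction and convexity arguments of Appendix A adapt ideas of [2, 13, 14]. Our perturbations are those of Le Cam's differentiability in quadratic mean [15].

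## 2 Methodology

**The residual of a model.** The relative error made by $\theta$ in the evolution equation is
$$\xi^\theta=\hat g-\rho^{-1}\big(\partial_t\rho+\nabla\cdot(\rho\hat u)\big). \tag{3}$$
It is affine in $\theta$. The limiting loss will be a quadratic form in this residual.

**Local form of the divergence.** Write
$$\beta=\gamma+\varepsilon,\qquad \tau=\gamma/\beta,\qquad \kappa=4/\gamma .$$
For a finite measure $\rho\neq0$ and $\varepsilon>0$, let $\pi$ be the optimal plan for $\mathrm{OT}_\varepsilon(\rho,\rho)$. It is unique and symmetric (Lemma A.2). Let $\sigma$ be its marginal, and let $K$ be the Markov operator on $L^2(\sigma)$ defined by $\langle f,Kf'\rangle_\sigma=\int f(x)f'(y)\,d\pi$. For $\xi\in L^2(\rho)$ set
$$Q^\varepsilon_\rho(\xi)=\frac\varepsilon2\big\langle\xi,\,K(I-\tau^2K^2)^{-1}\xi\big\rangle_\sigma\qquad(\varepsilon>0), \tag{4}$$
$$Q^0_\rho(\xi)=\sup_{\psi\in C_c^\infty}\int\big(2\xi\psi-|\nabla\psi|^2-\kappa\psi^2\big)\,d\rho . \tag{5}$$

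The inverse in (4) has norm of order $1/\varepsilon$, so a direct Taylor expansion is not uniform in $\varepsilon$. We avoid it when $\varepsilon$ is small by using the following estimate, which requires no regularity of the measure.

**Proposition 2.1** (Gradient perturbations). *Let $\rho$ be a measure with $0<|\rho|\le\bar m$, and let $\psi\in C^2$ be such that $\psi,\nabla\psi,\nabla^2\psi$ are bounded by $M$. Put*
$$\mu_\pm=\big(\mathrm{id}\pm\tfrac h2\nabla\psi\big)_\#\big(e^{\pm2h\psi/\beta}\rho\big).$$
*There are $C,h_0>0$, depending only on $d,\gamma,\bar\varepsilon,\bar m,M$, such that for $0<\varepsilon\le\bar\varepsilon$ and $0<h\le h_0$,*
$$\Big|h^{-2}S_\varepsilon(\mu_-,\mu_+)-\int\big(|\nabla\psi|^2+\kappa\psi^2\big)\,d\sigma\Big|\le C(\varepsilon+h).$$

Convexity lets us pass from these perturbations to arbitrary ones.

**Proposition 2.2** (Uniform second-order expansion). *Let $\mu_n,\rho$ be positive integrable $C^1$ densities with $\mu_n\to\rho$ in $L^1$ and in $C^1_{\rm loc}$. Let $0<h_n\to0$, and let $\varepsilon_n\to\varepsilon$ in $[0,\infty)$. For nonnegative integrable densities $\nu_n$, put $Z_n=2(\sqrt{\nu_n}-\sqrt{\mu_n})/h_n$.*

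*(a) If $Z_n\to\xi\sqrt\rho$ strongly in $L^2(dx)$, then $h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu_n)\to Q^\varepsilon_\rho(\xi)$.*

*(b) If $Z_n\rightharpoonup\xi\sqrt\rho$ weakly in $L^2(dx)$, then $\liminf h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu_n)\ge Q^\varepsilon_\rho(\xi)$.*

**Loss function and convergence of the minimum.** We call $\Theta\subset H$ *admissible* if there are a constant $M$ and a $C^1$ function $V\ge1$ on $\mathbb R^d$, with $\sup_t\int e^Vd\rho_t<\infty$, such that all $\theta\in\Theta$ satisfy the following.

- (H1) On each ball, $|\hat u_t|$, $|\hat g_t|$ and the Lipschitz constant of $\hat u_t$ are bounded independently of $t$ and $\theta$.
- (H2) $\hat g\le MV$ and $\hat u\cdot\nabla V\le MV$.
- (H3) $\int_0^T\!\int e^V\big(|\hat u|^2+|\xi^\theta|^2\big)\,d\rho_t\,dt\le M$.

Write $\mathbb L^2=L^2(\rho_t\,dx\,dt)$ and $\mathbb L_V^2=L^2(e^V\rho_t\,dx\,dt)$.

**Theorem 2.3** (Loss function for nonlinear dynamics with growth). *For $\varepsilon\ge0$ define*
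$$\mathcal L_\varepsilon(\theta)=\int_0^TQ^\varepsilon_{\rho_t}(\xi^\theta_t)\,dt+\lambda\|\theta\|_H^2 .$$

*(i) Let $\Theta$ be admissible, with residuals relatively compact in $\mathbb L^2_V$ (for instance, a single admissible model). Then for every $\bar\varepsilon<\infty$,*
$$\lim_{h\to0}\ \sup_{0\le\varepsilon\le\bar\varepsilon}\ \sup_{\theta\in\Theta}\ \big|h^{-1}L_{h,\varepsilon}(\theta)-\mathcal L_\varepsilon(\theta)\big|=0 .$$

*(ii) Let $\lambda>0$, and let $\Theta\subset H$ be nonempty, closed and convex. Suppose that bounded subsets of $\Theta$ have residuals bounded in $\mathbb L^2$. Then $\mathcal L_\varepsilon$ has a unique minimiser $\theta^\star_\varepsilon$ in $\Theta$.*

*(iii) Let $\lambda>0$, and let $\Theta$ be nonempty, closed, convex and admissible. Let $h_n\to0$ and $\varepsilon_n\to\varepsilon$ in $[0,\infty)$. If $\theta_n\in\Theta$ satisfy $L_{h_n,\varepsilon_n}(\theta_n)\le\inf_\Theta L_{h_n,\varepsilon_n}+o(h_n)$, then*
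$$\|\theta_n-\theta^\star_\varepsilon\|_H\to0\qquad\text{and}\qquad h_n^{-1}L_{h_n,\varepsilon_n}(\theta_n)\to\mathcal L_\varepsilon(\theta_\varepsilon^\star).$$

Part (iii) assumes no compactness of the residuals and no relation between $h_n$ and $\varepsilon_n$. The propositions are proved in Appendix B and the theorem in Appendix C.

## 3 Results

**Nonlinear drifts.** Let $\hat D=D$ be constant. By (1),
$$\xi^\theta=(\hat g-g)-\nabla\cdot(\hat v-v)-(\hat v-v)\cdot\nabla\log\rho .$$
Suppose that $\nabla^2\rho$ is continuous, that $v$, $\nabla\cdot v$ and $g$ grow at most polynomially, and that
$$\int_0^T\!\!\int(1+|x|)^j\big(1+|\nabla\log\rho_t|^2\big)\,d\rho_t\,dt<\infty\quad\text{for all }j .$$
The set of all models with $|\hat v_t(0)|+\mathrm{Lip}(\hat v_t)\le M_0$ and $|\hat g|\le M_0$ is then closed, convex and admissible with $V=1$. Part (i) applies to each of its members, and parts (ii) and (iii) apply to the whole set. These models need only be measurable in time.

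**Ornstein–Uhlenbeck processes with quadratic fitness.** Take the setting of [1], with true coefficients and $\hat D$ continuous in time, so that $\rho_t$ is a Gaussian measure. Linear-quadratic models with uniformly bounded coefficients form an admissible set, with $V=1+c|x|^2$ for small $c>0$. Part (ii) applies to the whole class with square-integrable coefficients, on which $\|\cdot\|_H$ is equivalent to the $L^2$ norm of the coefficients.

Fix $t$. Let $\rho_t$ have mass $m$ and covariance eigenvalues $\ell_i$, and work in the eigenbasis. Let $\mathsf g,\mathsf v,\mathsf B$ be the differences, between model and truth, in the rates of change of the log-mass, the mean and the covariance.

**Corollary 3.1** (Closed form for every $\varepsilon$). *For $\varepsilon>0$, let $r_i\in(0,1)$ solve $\varepsilon r_i=2\ell_i(1-r_i)(1+\tau r_i)$, and put*
$$\tilde\ell_i=\ell_i\frac{1+\tau r_i}{1+r_i},\qquad \tilde m^{2\gamma+\varepsilon}=m^{2\beta}\prod_i\Big(\frac{\tilde\ell_i}{\ell_i}\Big)^{\beta}(1-r_i^2)^{\varepsilon/2}.$$
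*Then*
$$Q^\varepsilon_{\rho_t}(\xi^\theta_t)=\frac{\varepsilon\tilde m}2\Bigg[\frac{\big(\mathsf g+\sum_i\frac{\tilde\ell_i-\ell_i}{2\ell_i^2}\mathsf B_{ii}\big)^2}{1-\tau^2}+\sum_i\frac{r_i\tilde\ell_i\,\mathsf v_i^2}{\ell_i^2(1-\tau^2r_i^2)}+\frac12\sum_{i,j}\frac{r_ir_j\tilde\ell_i\tilde\ell_j\,\mathsf B_{ij}^2}{\ell_i^2\ell_j^2(1-\tau^2r_i^2r_j^2)}\Bigg],$$
$$Q^0_{\rho_t}(\xi^\theta_t)=m\Bigg[\frac{\mathsf g^2}\kappa+\sum_i\frac{\mathsf v_i^2}{1+\kappa\ell_i}+\frac12\sum_{i,j}\frac{\mathsf B_{ij}^2}{\ell_i+\ell_j+\kappa\ell_i\ell_j}\Bigg].$$

The last expression is the integrand of [1], once one sets $q=\kappa/2$ and symmetrises their double sum in $i,j$. Their theorem is thus the Gaussian, $\varepsilon=0$ case of parts (i) and (ii).

## 4 Discussion

With dense snapshots, UPFI behaves as a regularised least-squares fit of the Fokker–Planck residual. The parameter $\varepsilon$ selects the norm of this fit and need not be tuned against the time step for the limit to hold.

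As in [1], the results concern exact marginals, and the unique minimiser need not be the true dynamics. We do not treat sampling error or a diffusivity that depends on the fitted drift. Proposition 2.1 is quantitative, but Theorem 2.3 gives no rate.

## A General results for the unbalanced Sinkhorn divergence

Here $0<\varepsilon\le\bar\varepsilon$, the measures being compared have mass at most $\bar m$, and constants $C$ depend only on $d,\gamma,\bar\varepsilon,\bar m$. Put
$$\Lambda=2\gamma+\varepsilon,\qquad k(z)=e^{-|z|^2/\varepsilon},\qquad E(t)=e^t-1-t,\qquad (f\oplus f')(x,y)=f(x)+f'(y).$$
Let $\langle\mu,\nu\rangle_k=\iint k(x-y)\,d\mu\,d\nu$. Since $k=k_0*k_0$ for a Gaussian function $k_0$, this pairing equals $\int(k_0*\mu)(k_0*\nu)\,dx$ and obeys the Cauchy–Schwarz inequality.

Define $A(\mu,\nu)=\gamma(|\mu|+|\nu|)+\varepsilon|\mu||\nu|-\mathrm{OT}_\varepsilon(\mu,\nu)$. Then
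$$S_\varepsilon(\mu,\nu)=\tfrac12A(\mu,\mu)+\tfrac12A(\nu,\nu)-A(\mu,\nu),\qquad A(\mu,\nu)=\sup_{\eta\ll\mu\otimes\nu}\big\{\Lambda|\eta|-J_{\mu,\nu}(\eta)\big\}, \tag{6}$$
where
$$J_{\mu,\nu}(\eta)=\int\Big(|x-y|^2+\gamma\log\frac{d\eta_1}{d\mu}(x)+\gamma\log\frac{d\eta_2}{d\nu}(y)+\varepsilon\log\frac{d\eta}{d(\mu\otimes\nu)}\Big)d\eta .$$
In particular, $A$ is nondecreasing in each argument.

### A.1 Duality and self-transport

**Lemma A.1.** *For Borel functions $a,b>0$,*
$$A(\mu,\nu)\le\gamma\int a^{-\varepsilon/\gamma}d\mu+\gamma\int b^{-\varepsilon/\gamma}d\nu+\varepsilon\langle a\mu,b\nu\rangle_k . \tag{7}$$
*Call $(a,b)$ scalings of $(\mu,\nu)$ if the right side is finite, $a^{-1/\tau}=k*(b\nu)$ holds $\mu$-a.e., and $b^{-1/\tau}=k*(a\mu)$ holds $\nu$-a.e. In that case $\eta^*=k(x-y)\,(a\mu\otimes b\nu)$ has marginals $a^{-\varepsilon/\gamma}\mu$ and $b^{-\varepsilon/\gamma}\nu$, both sides of (7) equal $\Lambda|\eta^*|$, and*
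$$\mathcal I(\eta)-\mathcal I(\eta^*)=\gamma\,\mathrm{KL}(\eta_1|\eta^*_1)+\gamma\,\mathrm{KL}(\eta_2|\eta_2^*)+\varepsilon\,\mathrm{KL}(\eta|\eta^*). \tag{8}$$

*Proof.* We may assume that the right side of (7) is finite. Define $\eta^*$ by the same formula for general $a,b$. The integrand of $J_{\mu,\nu}$ equals
$$\gamma\log\frac{d\eta_1}{d(a^{-\varepsilon/\gamma}\mu)}+\gamma\log\frac{d\eta_2}{d(b^{-\varepsilon/\gamma}\nu)}+\varepsilon\log\frac{d\eta}{d\eta^*}.$$
Each logarithm has $\eta$-integrable negative part, because its reference measure is finite. So $\Lambda|\eta|-J_{\mu,\nu}(\eta)$ is the right side of (7) minus the three corresponding weighted KL terms. This gives (7). For scalings, the formula for the marginals follows from $1-1/\tau=-\varepsilon/\gamma$, and all three KL terms vanish at $\eta=\eta^*$. ∎

**Lemma A.2.** *For $\rho\ne0$, the pair $(\rho,\rho)$ has scalings $(a,a)$, whose equation holds everywhere. Let $s=a^{-\varepsilon/\gamma}$, so that $\sigma=s\rho$. Then $0\le K\le I$ and*
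$$s\le|\rho|^{\varepsilon/\Lambda},\qquad k*(a\rho)\le|\pi|^{1/2}\le C,\qquad \int e^{|x-y|^2/2\varepsilon}\,d\pi\le2^{d/2}|\pi| . \tag{9}$$

*Proof.* On $L^1(\rho\otimes\rho)$, the functional $\mathcal I$ is strictly convex and lower semicontinuous, with uniformly integrable sublevel sets. It therefore has a unique minimiser $\pi$, which is symmetric.

The density of $\pi$ is positive a.e. Otherwise, adding $t$ to it on a bounded set of measure $c>0$ where it vanishes would change $\mathcal I$ by at most $\varepsilon c\,t\log t+O(t)$, which is negative for small $t$. Differentiating $\mathcal I((1+t\chi)\pi)$ at $t=0$, for bounded $\chi$, shows that the integrand of $J_{\rho,\rho}(\pi)$ vanishes a.e. Hence $\pi=k\,(a\rho\otimes a\rho)$ with $a=(d\sigma/d\rho)^{-\gamma/\varepsilon}$. Taking a marginal gives $a^{-1/\tau}=k*(a\rho)$ a.e.

Cauchy–Schwarz against a Dirac mass gives $0<k*(a\rho)\le|\pi|^{1/2}$ everywhere, so this equation extends $a$ to $\mathbb R^d$. Now
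$$s^{\beta/\varepsilon}=k*(a\rho)\le|\pi|^{1/2}\le(\|s\|_\infty|\rho|)^{1/2},$$
which yields the first two bounds.

Cauchy–Schwarz for $a\rho$ and its translate by $w$ gives
$$\int e^{2w\cdot(x-y)/\varepsilon}\,d\pi\le e^{|w|^2/\varepsilon}|\pi| .$$
Averaging over $w\sim\mathcal N(0,\frac\varepsilon4I)$ gives the third bound. Finally, $K$ is a symmetric Markov operator, and $\langle\chi,K\chi\rangle_\sigma=\|k_0*(\chi a\rho)\|_2^2\ge0$ for bounded $\chi$. ∎

Since $\varepsilon/(1-\tau^2)\le\beta$, it follows that $0\le Q_\rho^\varepsilon(\xi)\le C\|\xi\|^2_{L^2(\rho)}$. The same bound is clear for $\varepsilon=0$.

**Lemma A.3.** *Let $\mu_n\to\rho\neq0$ in $L^1(dx)$ and $0<\varepsilon_n\to\varepsilon$. Let $\pi_n,\sigma_n$ correspond to $(\mu_n,\varepsilon_n)$. If $\varepsilon=0$, then $\sigma_n\to\rho$ in $L^1$. If $\varepsilon>0$, then $\pi_n\to\pi$ in $L^1$.*

*Proof.* Let $\varepsilon=0$. Choose finitely many disjoint cubes $U_j$, of positive $\rho$-mass and diameter at most $r$, that cover all but mass $r$ of $\rho$. The plan $\sum_j\mu_n|_{U_j}\otimes\mu_n|_{U_j}/\mu_n(U_j)$ shows that
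$$\limsup_n\mathrm{OT}_{\varepsilon_n}(\mu_n,\mu_n)\le r^2|\rho|+2\gamma r .$$
As $r$ is arbitrary, $\Lambda_n|\sigma_n|=A(\mu_n,\mu_n)\to2\gamma|\rho|$. Also $\sigma_n\le(1+o(1))\mu_n$ by (9). Together these give $\sigma_n\to\rho$.

Let $\varepsilon>0$. The functions $F_n=a_n^{-1/\tau_n}=k_n*(a_n\mu_n)$ are uniformly bounded. They are equi-Lipschitz, since $|\nabla F_n|\le\|\nabla k_{0,n}\|_2|\pi_n|^{1/2}$. Along a subsequence they converge locally uniformly to some $F$. Since $a_n\ge1/C$, we have $F\ge k*\rho/C>0$. Put $a=F^{-\tau}$.

Then $\pi_n\to k\,(a\rho\otimes a\rho)$ in $L^1_{\rm loc}$, and $\sigma_n\to a^{-\varepsilon/\gamma}\rho$ in $L^1$ by bounded convergence. The plans are therefore tight and converge in $L^1$. Comparing marginals shows that $(a,a)$ are scalings of $(\rho,\rho)$, so the limit is $\pi$ by (8). ∎

### A.2 Comparable measures

**Lemma A.4.** *(a) Let $\nu=e^p\mu\neq0$ with $p$ bounded, and let $a_0$ be the self-scaling of $\mu$. Then $(\mu,\nu)$ has scalings $(a_0e^\phi,a_0e^{\phi'})$, whose equations hold everywhere, with $\|\phi\|_\infty,\|\phi'\|_\infty\le\frac\gamma\varepsilon\|p\|_\infty$.*

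*(b) If $e^{-1}\mu\le\nu\le e\mu$ on a Borel set $U$, then*
$$|S_\varepsilon(\mu,\nu)-S_\varepsilon(\mu|_U,\nu|_U)|\le C\,(\mu+\nu)(U^c).$$

*Proof.* (a) With $K\chi=k*(\chi a_0\mu)/k*(a_0\mu)$, the equations read
$$\phi=-\tau\log Ke^{\phi'+p},\qquad\phi'=-\tau\log Ke^{\phi}.$$
They define a $\tau$-contraction in the supremum norm. It preserves the ball of radius $\frac\tau{1-\tau}\|p\|_\infty=\frac\gamma\varepsilon\|p\|_\infty$.

(b) Let $(a,b)$ be the scalings of $(\mu|_U,\nu|_U)$ from (a), or $a=b=1$ if these measures vanish. By (9), both $k*(a\mu|_U)$ and $k*(b\nu|_U)$ are at most $Ce^{\gamma/\varepsilon}$. Redefine $a=b=e^{-\gamma/\varepsilon}$ on $U^c$. Monotonicity and (7) give
$$0\le A(\mu,\nu)-A(\mu|_U,\nu|_U)\le C(\mu+\nu)(U^c).$$
Apply the same bound to $(\mu,\mu)$ and $(\nu,\nu)$, and use (6). ∎

**Lemma A.5.** *Let $\nu^*=e^p\mu\ne0$ with $\|p\|_\infty\le1$. Let $\pi^*$ and $\eta^*$ be the optimal plans for $(\nu^*,\nu^*)$ and $(\mu,\nu^*)$. There is a function $W$ with $\|W\|_\infty\le C\|p\|_\infty$ and $W\nu^*=\beta(\pi^*_2-\eta^*_2)$ such that, for every $\nu$,*
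$$S_\varepsilon(\mu,\nu)\ge S_\varepsilon(\mu,\nu^*)+\int W\,d(\nu-\nu^*).$$
*In particular, taking $p=0$ gives $S_\varepsilon\ge0$.*

*Proof.* Let $a_*$ be the self-scaling of $\nu^*$. Let $(a,b)$ be the scalings of $(\mu,\nu^*)$ given by Lemma A.4(a) with base measure $\nu^*$. By that lemma and (9), the function $W=\beta(a_*^{-\varepsilon/\gamma}-b^{-\varepsilon/\gamma})$ has the first two properties. By (7),
$$A(\mu,\nu)\le\gamma\int a^{-\varepsilon/\gamma}d\mu+\beta\int b^{-\varepsilon/\gamma}d\nu .$$
Let $a_\nu$ be the self-scaling of $\nu$. Cauchy–Schwarz, followed by the weighted AM–GM inequality, gives
$$\begin{aligned}\tfrac12A(\nu,\nu)&=\gamma\int a_\nu^{-\varepsilon/\gamma}d\nu+\tfrac\varepsilon2\langle a_\nu\nu,a_\nu\nu\rangle_k\\&\ge\int\big(\gamma a_\nu^{-\varepsilon/\gamma}+\varepsilon a_\nu a_*^{-1/\tau}\big)d\nu-\tfrac\varepsilon2|\pi^*|\ \ge\ \beta\int a_*^{-\varepsilon/\gamma}d\nu-\tfrac\varepsilon2|\pi^*| .\end{aligned}$$
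Both displays are equalities at $\nu=\nu^*$. Subtracting them proves the claim. ∎

### A.3 Perturbations of a common measure

**Lemma A.6.** *Let $X,Y$ be homeomorphisms of $\mathbb R^d$ with $X-\mathrm{id}$ and $Y-\mathrm{id}$ bounded, and let $p,p'$ be bounded functions. Put $\mu=X_\#(e^p\rho)$, $\nu=Y_\#(e^{p'}\rho)$ and*
$$\delta(x,y)=|x-y|^2-|X(x)-Y(y)|^2+\beta\,(p\oplus p')(x,y).$$
*Let $B(\eta)$ be the right side of (8) with $\eta^*=\pi$. Then*
$$A(\mu,\nu)=A(\rho,\rho)+\int\delta\,d\pi+R(\delta),\qquad R(\delta)=\sup_{B(\eta)<\infty}\Big\{\int\delta\,d(\eta-\pi)-B(\eta)\Big\}. \tag{10}$$
*The optimality gap of $\eta$ in (10) equals that of $(X\times Y)_\#\eta$ in $\mathrm{OT}_\varepsilon(\mu,\nu)$. For all bounded $f,f'$,*
$$\Lambda\int E\Big(\frac\delta\Lambda\Big)d\pi\le R(\delta)\le\gamma\int\Big[E\Big(\frac f\gamma\Big)+E\Big(\frac{f'}\gamma\Big)\Big]d\sigma+\varepsilon\int E\Big(\frac{\delta-f\oplus f'}\varepsilon\Big)d\pi . \tag{11}$$
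*The plan $e^{\delta/\Lambda}\pi$ achieves at least the lower bound.*

*Proof.* The function $|\delta|$ is bounded by a multiple of $1+|x-y|$. A change of variables gives $J_{\mu,\nu}((X\times Y)_\#\eta)=J_{\rho,\rho}(\eta)-\int\delta\,d\eta$, the two values of $J$ being finite together. By Lemma A.1, $\Lambda|\eta|-J_{\rho,\rho}(\eta)=A(\rho,\rho)-B(\eta)$. This proves (10) and the statement about gaps.

For the upper bound, apply Young's inequality $\int\chi\,d(\eta-\pi)-\mathrm{KL}(\eta|\pi)\le\int E(\chi)\,d\pi$ to the plan and to its two marginals. For the lower bound, taking marginals decreases KL, so $B(\eta)\le\Lambda\,\mathrm{KL}(\eta|\pi)$. Now insert $\eta=e^{\delta/\Lambda}\pi$, for which this is finite by (9). ∎

For $X=Y=\mathrm{id}$ we obtain
$$S_\varepsilon(\rho,e^p\rho)=\tfrac12R(\beta p\oplus\beta p)-R(0\oplus\beta p). \tag{12}$$
Both $R$-terms are convex in $p$, being suprema of affine functions. By (11) and (9), they lie between $0$ and $C\int p^2d\rho$ when $\|p\|_\infty\le3$.

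Given densities $\mu,\nu$, let $U=\{e^{-1}\mu\le\nu\le e\mu\}$. Off $U$ we have $\mu+\nu\le C(\sqrt\mu-\sqrt\nu)^2$. Combining Lemma A.4(b) with (12) therefore gives
$$0\le S_\varepsilon(\mu,\nu)\le C\|\sqrt\mu-\sqrt\nu\|_2^2 . \tag{13}$$

Finally, $S_\varepsilon(\mu,\nu)\to S_0(\mu,\nu)$ as $\varepsilon\to0$ for fixed $\mu,\nu$, by the block approximation of [16]. Indeed, $\mathrm{OT}_\varepsilon\ge\mathrm{OT}_0$. Conversely, by dominated convergence there are compactly supported plans $\eta$ that are nearly optimal for $\mathrm{OT}_0$. For a fine partition into cubes $U_i$, replace $\eta$ by
$$\sum_{i,j}\eta(U_i\times U_j)\,\frac{\eta_1|_{U_i}}{\eta_1(U_i)}\otimes\frac{\eta_2|_{U_j}}{\eta_2(U_j)} .$$
This plan has the same marginals, nearly the same cost, and finite KL with respect to $\mu\otimes\nu$. In particular, (13) also holds for $\varepsilon=0$.

## B Second-order expansion of the divergence

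### B.1 Proof of Proposition 2.1

For small $h$, the maps $\mathrm{id}\pm\frac h2\nabla\psi$ are homeomorphisms. Write $z=x-y$, and abbreviate $\psi=\psi(x)$, $\psi'=\psi(y)$, $w=\nabla\psi(x)$, $w'=\nabla\psi(y)$. Lemma A.6 applies to the pairs $(\mu_\pm,\mu_\pm)$ and $(\mu_-,\mu_+)$, with
$$\begin{aligned}\delta_{\pm\pm}&=\pm2h(\psi+\psi')\mp h\,z\cdot(w-w')-\tfrac{h^2}4|w-w'|^2,\\ \delta_{-+}&=h\big[z\cdot(w+w')-2(\psi-\psi')\big]-\tfrac{h^2}4|w+w'|^2 .\end{aligned}$$

By (9), $\int|z|^jd\pi=O(\varepsilon^{j/2})$ for each $j$. Also $E(ct)\le c^2e^{|t|}$ for $|c|\le1$. So (9) gives, for small $h$,
$$|\chi|\le Ch|z|^2\quad\Longrightarrow\quad\varepsilon\int E(\chi/\varepsilon)\,d\pi=O(\varepsilon h^2). \tag{14}$$

**The linear terms.** The bracket in $\delta_{-+}$ is antisymmetric and $\pi$ is symmetric. Hence
$$\int\big(\tfrac12\delta_{++}+\tfrac12\delta_{--}-\delta_{-+}\big)d\pi=h^2\int w\cdot w'\,d\pi=h^2\int|\nabla\psi|^2d\sigma+O(\varepsilon h^2).$$

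**Computation of $R(\delta_{-+})$.** The bracket is $O(|z|^2)$ by Taylor's formula, and $|w+w'|^2=2|w|^2+2|w'|^2-|w-w'|^2$. Thus $\delta_{-+}=f\oplus f+O(h|z|^2)$ with $f=-\frac{h^2}2|\nabla\psi|^2$. By (11) and (14),
$$0\le R(\delta_{-+})\le C(h^4+\varepsilon h^2).$$

**Computation of $R(\delta_{\pm\pm})$.** Here $\delta_{\pm\pm}=f\oplus f+O(h|z|^2)$ with $f=\pm2h\psi$. By (11) and (14),
$$R(\delta_{\pm\pm})\le\kappa h^2\int\psi^2d\sigma+O(h^3+\varepsilon h^2).$$
For the lower bound in (11), use $E(t)\ge t^2/2+t^3/6$ together with
$$\int\delta_{\pm\pm}^2\,d\pi=16h^2\int\psi^2d\sigma+O(\varepsilon h^2),\qquad\int|\delta_{\pm\pm}|^3d\pi=O(h^3).$$
Since $8/\Lambda=\kappa+O(\varepsilon)$, the two bounds agree up to $O(h^3+\varepsilon h^2)$.

Inserting the three computations in (6) and (10) proves the proposition. ∎

The proof also shows that the plans $\pi$ (for $\delta_{-+}$) and $e^{\delta_{++}/\Lambda}\pi$ (for $\delta_{++}$) are optimal in (10) up to $O(h^2(\varepsilon+h))$.

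### B.2 Proof of Proposition 2.2

By the last paragraph of Appendix A, any $\varepsilon_n=0$ can be replaced by a sufficiently small positive number. So assume $\varepsilon_n>0$.

Write $Q=Q^\varepsilon_\rho$ and $Q(\xi)=\langle\xi,\mathcal G\xi\rangle_\rho$, with $\mathcal G$ bounded and self-adjoint on $L^2(\rho)$. For $\varepsilon>0$ we have $\mathcal G=\frac\varepsilon2sK(I-\tau^2K^2)^{-1}$. For $\varepsilon=0$, put $\Delta_\rho\psi=\rho^{-1}\nabla\cdot(\rho\nabla\psi)$. Integration by parts in (5) gives $\mathcal G(\kappa\psi-\Delta_\rho\psi)=\psi$ for $\psi\in C_c^\infty$.

Let $\mathcal D=L^\infty$ if $\varepsilon>0$, and $\mathcal D=(\kappa-\Delta_\rho)C_c^\infty$ if $\varepsilon=0$. Then $\mathcal D$ is dense in $L^2(\rho)$. For $\varepsilon=0$ this is the classical argument for essential self-adjointness. If $\phi\perp\mathcal D$, then
$$\Delta(\rho\phi)=\kappa\rho\phi+\nabla\cdot(\phi\nabla\rho)\in H^{-1}_{\rm loc}.$$
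So $\phi\in H^1_{\rm loc}$ and $\nabla\cdot(\rho\nabla\phi)=\kappa\rho\phi$. Take cutoffs $\chi_j\uparrow1$ with $\|\nabla\chi_j\|_\infty\to0$. Testing against $\chi_j^2\phi$ gives $\kappa\int\chi_j^2\phi^2d\rho\le\int|\nabla\chi_j|^2\phi^2d\rho\to0$, so $\phi=0$.

We claim that for each $\zeta\in\mathcal D$ there are densities $\nu_n^*=e^{h_n\zeta_n}\mu_n$, with $\zeta_n\to\zeta$ uniformly, such that
$$h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu^*_n)\to Q(\zeta),\qquad h_n^{-1}W_n\nu_n^*\to2(\mathcal G\zeta)\rho\quad\text{in }L^1, \tag{15}$$
where $W_n$ is given by Lemma A.5. By (8) and Pinsker's inequality for finite measures, a plan that is optimal up to $o(h_n^2)$ has marginals within $o(h_n)$ of the optimal ones in $L^1$. We may therefore compute the second limit from such plans.

**Construction for $\varepsilon>0$.** Take $\zeta_n=\zeta$. We work at $(\mu_n,\varepsilon_n)$ and omit the index $n$. Given bounded $p,p'$, solve
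$$\phi+\tau K\phi'=p,\qquad\phi'+\tau K\phi=p' .$$
The solutions are bounded uniformly in $n$, because $\tau$ stays away from $1$. Let
$$\delta=h\beta(p\oplus p'),\qquad f=h\gamma(\phi+K\phi'),\qquad f'=h\gamma(\phi'+K\phi).$$
Then $\delta-f\oplus f'=h\varepsilon(\phi\oplus\phi')$, and consequently
$$\Xi:=\beta\int(p\oplus p')(\phi\oplus\phi')\,d\pi=\gamma\|\phi+K\phi'\|_\sigma^2+\gamma\|\phi'+K\phi\|^2_\sigma+\varepsilon\|\phi\oplus\phi'\|_\pi^2 .$$
The upper bound in (11) is $\frac12h^2\Xi+O(h^3)$. The plan $(1+h\,\phi\oplus\phi')\pi$ has value $h^2\Xi-\frac12h^2\Xi+O(h^3)$ in (10). So $R(\delta)=\frac12h^2\Xi+O(h^3)$, and this plan is optimal up to $O(h^3)$. Its second marginal is $(1+h(\phi'+K\phi))\sigma$.

For $(p,p')=(\zeta,\zeta)$ and $(p,p')=(0,\zeta)$, the function $\phi'+K\phi$ equals, respectively,
$$(I+K)(I+\tau K)^{-1}\zeta\qquad\text{and}\qquad(I-\tau K^2)(I-\tau^2K^2)^{-1}\zeta .$$
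Their difference, multiplied by $\beta$, is $w_n:=\varepsilon K(I-\tau^2K^2)^{-1}\zeta$. By (12) and Lemma A.5,
$$h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu_n^*)=\tfrac12\int\zeta w_n\,d\sigma_n+o(1),\qquad h_n^{-1}W_n\nu_n^*=w_n\sigma_n+o(1)\ \text{ in }L^1 .$$

It remains to pass to the limit in $w_n\sigma_n$. For bounded $\chi_n,\chi$,
$$\|(K_n\chi_n)\sigma_n-(K\chi)\sigma\|_1\le\|\chi_n-\chi\|_{L^1(\sigma_n)}+\|\chi\|_\infty\|\pi_n-\pi\|_1 .$$
By Lemma A.3 and induction, $(K_n^j\zeta)\sigma_n\to(K^j\zeta)\sigma$ in $L^1$ for each $j$. Summing the Neumann series gives $w_n\sigma_n\to2(\mathcal G\zeta)\rho$, and (15) follows.

**Construction for $\varepsilon=0$.** Let $\zeta=\kappa\psi-\Delta_\rho\psi$ and $X^\pm=\mathrm{id}\pm\frac{h_n}2\nabla\psi$. Apply Proposition 2.1 to the measure
$$\bar\mu_n=e^{2h_n\psi/\beta_n}\,\big((X^-)^{-1}\big)_\#\mu_n .$$
Then $\mu_-=\mu_n$, and we set $\nu_n^*=\mu_+$. Changing variables,
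$$\frac{\nu_n^*}{\mu_n}\circ X^+=e^{4h_n\psi/\beta_n}\,\frac{\mu_n\circ X^-}{\mu_n\circ X^+}\,\frac{\det\nabla X^-}{\det\nabla X^+}.$$
This equals $1$ outside the support of $\psi$, and $\log\mu_n\to\log\rho$ in $C^1_{\rm loc}$. Hence $\zeta_n\to\zeta$ uniformly.

Since $\bar\mu_n\to\rho$ in $L^1$, its self-transport marginal $\bar\sigma_n$ tends to $\rho$ in $L^1$ by Lemma A.3. Proposition 2.1 now gives the first limit in (15), because $Q(\zeta)=\int(|\nabla\psi|^2+\kappa\psi^2)\,d\rho$.

For the second limit, use the two nearly optimal plans recorded at the end of Section B.1. By the estimates there, $e^{\delta_{++}/\Lambda_n}-1=4h_n\psi(y)/\Lambda_n+o(h_n)$ in $L^1$ of the self-transport plan. Thus
$$h_n^{-1}W_n\nu_n^*=\frac{4\beta_n}{\Lambda_n}X^+_\#(\psi\bar\sigma_n)+o(1)\to2\psi\rho\quad\text{in }L^1 .$$
This proves the claim.

In both cases, $Z_n^*:=2(\sqrt{\nu_n^*}-\sqrt{\mu_n})/h_n\to\zeta\sqrt\rho$ strongly in $L^2$.

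**Proof of (b).** Lemma A.5 gives
$$h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu_n)\ge h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu_n^*)+\int\frac{W_n}{h_n}\,\frac{\sqrt{\nu_n}+\sqrt{\nu_n^*}}2\,(Z_n-Z_n^*)\,dx .$$
The functions $W_n/h_n$ are uniformly bounded, and by (15) they tend to $2\mathcal G\zeta$ in $\rho$-measure. Also $\sqrt{\nu_n}$ and $\sqrt{\nu^*_n}$ tend to $\sqrt\rho$ in $L^2$. So the factor multiplying $Z_n-Z_n^*$ converges strongly in $L^2$ to $2(\mathcal G\zeta)\sqrt\rho$. The lower limit is therefore at least
$$Q(\zeta)+2\langle\mathcal G\zeta,\xi-\zeta\rangle_\rho=Q(\xi)-Q(\xi-\zeta).$$
Let $\zeta\to\xi$ in $L^2(\rho)$.

**Proof of (a).** Fix $\zeta\in\mathcal D$ and $\omega\in(0,1]$. Put $p_n=\log(\nu_n/\mu_n)$, $p_n^*=h_n\zeta_n$ and $U_n=\{|p_n|\le\omega\}$. For large $n$, $\|p_n^*\|_\infty\le\omega$.

On $U_n^c$ we have $\mu_n+\nu_n+\nu_n^*\le C_\omega h_n^2Z_n^2$. In particular $\rho(U_n^c)\to0$. Since $Z_n^2\to\xi^2\rho$ in $L^1$, it follows that
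$$(\mu_n+\nu_n+\nu_n^*)(U_n^c)=o(h_n^2).$$
By Lemma A.4(b), restricting the three measures to $U_n$ changes the two divergences by $o(h_n^2)$.

Let $\Phi$ be either $R$-term in (12), with base measure $\mu_n|_{U_n}$. If $|p|,|p'|\le\omega$, convexity gives
$$\Phi(p')\le(1-\omega)\Phi(p)+\omega\,\Phi\big(p+(p'-p)/\omega\big),$$
and the last argument is bounded by $3$. Exchanging $p$ and $p'$, we get
$$|\Phi(p')-\Phi(p)|\le C\big(\omega\|p\|^2+\omega\|p'\|^2+\omega^{-1}\|p-p'\|^2\big),$$
with norms in $L^2(\mu_n|_{U_n})$. On $U_n$,
$$|p_n|\sqrt{\mu_n}\le Ch_n|Z_n|,\qquad |p_n^*|\sqrt{\mu_n}\le Ch_n|Z^*_n|,\qquad|p_n-p_n^*|\sqrt{\mu_n}\le Ch_n|Z_n-Z_n^*| .$$
Together with (15), this yields
$$\limsup_n\big|h_n^{-2}S_{\varepsilon_n}(\mu_n,\nu_n)-Q(\zeta)\big|\le C\big(\omega\|\xi\|_\rho^2+\omega\|\zeta\|_\rho^2+\omega^{-1}\|\xi-\zeta\|_\rho^2\big).$$
Let $\zeta\to\xi$, and then $\omega\to0$. ∎

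## C Continuous-time loss for nonlinear dynamics with growth

For $Z\in L^2(dx)$, put $q_t^\varepsilon(Z)=Q^\varepsilon_{\rho_t}(Z/\sqrt{\rho_t})$. Then $0\le q_t^\varepsilon(Z)\le C\|Z\|_2^2$ for $\varepsilon\le\bar\varepsilon$.

The function $q$ is jointly continuous in $(t,\varepsilon,Z)$. To see this, take a convergent sequence $(s_n,\varepsilon_n,Z_n)$ and set $\sqrt{\nu_n}=(\sqrt{\rho_{s_n}}+h_nZ_n/2)_+$. By Proposition 2.2(a), applied for each fixed $n$, we can choose $h_n\le1/n$ such that
$$\big|h_n^{-2}S_{\varepsilon_n}(\rho_{s_n},\nu_n)-q_{s_n}^{\varepsilon_n}(Z_n)\big|+\big\|2(\sqrt{\nu_n}-\sqrt{\rho_{s_n}})/h_n-Z_n\big\|_2\le1/n .$$
Applying the proposition along this sequence proves continuity.

### C.1 Expansion of one step

**Lemma C.1.** *Let $\theta_n$ lie in an admissible set, and let $h_n\to0$. For $t\in(t_{i-1},t_i]$ put*
$$Z_n(t)=2\big(\sqrt{\hat\rho_{t_i}}-\sqrt{\rho_{t_i}}\big)/h_n .$$
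*For large $n$, the masses $|\hat\rho_{t_i}|$ are uniformly bounded and $Z_n$ is bounded in $L^2(dx\,dt)$. If $\xi^{\theta_n}\to\xi$ in $\mathbb L^2_V$, then $Z_n\to\xi\sqrt\rho$ in $L^2(dx\,dt)$. If $\xi^{\theta_n}\rightharpoonup\xi$ in $\mathbb L^2$, then $Z_n\rightharpoonup\xi\sqrt\rho$.*

*Proof.* Fix a model, a time $t$ and a point $y$. Let $Y_s$, $s\le t$, be the maximal backward trajectory of $\hat u$ with $Y_t=y$. Define
$$(P_{s,t}\phi)(y)=\phi(Y_s)\exp\Big(\frac12\int_s^t(\hat g_r-\nabla\cdot\hat u_r)(Y_r)\,dr\Big),$$
with value $0$ if $Y_s$ does not exist. Liouville's formula for the Jacobian holds a.e. for locally Lipschitz fields. It gives $\sqrt{\hat\rho_{t_i}}=P_{t_{i-1},t_i}\sqrt{\rho_{t_{i-1}}}$.

By (H2) and Grönwall's lemma, a particle starting at $x$ acquires in time $h$ a weight of at most $\exp(Mhe^{Mh}V(x))$. Hence, when $Mhe^{Mh}\le1$ and $t-s\le h$,
$$\|P_{s,t}\phi\|_2^2\le\int\phi^2e^V\,dx . \tag{16}$$
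This bounds the masses.

Let $\phi\in C^1([0,T]\times\mathbb R^d)$ have compact support. For a.e. $y$, the function $s\mapsto(P_{s,t}\phi_s)(y)$ is absolutely continuous, since it vanishes near any time at which $Y$ escapes. Its derivative is
$$P_{s,t}\Big(\partial_s\phi+\hat u\cdot\nabla\phi+\tfrac12(\nabla\cdot\hat u-\hat g)\phi\Big)(y).$$
Take $\phi=\chi_j\sqrt\rho$, with the cutoffs of Section B.2. By (3), the expression in parentheses is $-\frac12\chi_j\xi^\theta\sqrt\rho+\sqrt\rho\,\hat u\cdot\nabla\chi_j$. Integrate in $s$ and let $j\to\infty$, using (16) and (H3). We find
$$Z_n=\mathcal T_n(\xi^{\theta_n}\sqrt\rho),\qquad(\mathcal T_n\phi)_t:=\frac1{h_n}\int_{t_{i-1}}^{t_i}P_{s,t_i}\phi_s\,ds\quad\text{for }t\in(t_{i-1},t_i].$$

By (16) and Jensen's inequality, $\mathcal T_n$ has norm at most $1$ from $L^2(e^Vdx\,dt)$ to $L^2(dx\,dt)$. With (H3), this bounds $Z_n$.

Now let $\phi$ be continuous with compact support. By (H1), trajectories that meet its support move by $O(h_n)$ in one step, and their weights and Jacobians are $1+O(h_n)$. So both $\mathcal T_n\phi$ and $\mathcal T_n^*\phi$ tend to $\phi$ uniformly, with supports in a fixed compact set. Here $\mathcal T_n^*$ is the transpose with respect to $dx\,dt$. By density, the first convergence gives the strong statement and the second gives the weak one. ∎

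### C.2 Proof of Theorem 2.3

Given $h_n,\varepsilon_n,\theta_n$, put $F_n(t)=h_n^{-2}S_{\varepsilon_n}(\hat\rho_{t_i},\rho_{t_i})$ for $t\in(t_{i-1},t_i]$. By (2),
$$h_n^{-1}L_{h_n,\varepsilon_n}(\theta_n)=\int_0^TF_n\,dt+\lambda\|\theta_n\|_H^2 .$$
For fixed $t$, the densities $\rho_{t_i}$ tend to $\rho_t$ in $L^1$ and in $C^1_{\rm loc}$, as Proposition 2.2 requires.

**Convergence of the loss.** Take any sequences $h_n\to0$, $\varepsilon_n\in[0,\bar\varepsilon]$ and $\theta_n\in\Theta$. Along a subsequence, $\varepsilon_n\to\varepsilon$ and $\xi^{\theta_n}\to\xi$ in $\mathbb L^2_V$. Put $Z=\xi\sqrt\rho$.

By Lemma C.1, along a further subsequence both $Z_n(t)$ and $\xi_t^{\theta_n}\sqrt{\rho_t}$ tend to $Z(t)$ in $L^2(dx)$ for a.e. $t$, and their squared norms are dominated by an integrable function of $t$. Proposition 2.2(a), the bound (13) and dominated convergence give
$$\int_0^TF_n\,dt\to\int_0^Tq_t^\varepsilon(Z(t))\,dt . \tag{17}$$
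By continuity of $q$, the integral $\int_0^TQ^{\varepsilon_n}_{\rho_t}(\xi_t^{\theta_n})\,dt$ has the same limit. Since the sequences were arbitrary, (i) follows.

**Uniqueness of the minimum.** If $\theta_n\rightharpoonup\theta$ in $H$, then $\rho\xi^{\theta_n}\to\rho\xi^\theta$ in distributions, by (3). If the residuals are also bounded in $\mathbb L^2$, they converge weakly there. The first term of $\mathcal L_\varepsilon$ is a continuous convex function of the residual, so $\mathcal L_\varepsilon$ is weakly sequentially lower semicontinuous on $\Theta$. For $\lambda>0$ it is also coercive and strictly convex, and $\Theta$ is weakly closed. This proves (ii).

**Convergence of the minimisers.** We first show that $\theta_n\rightharpoonup\theta$ in $\Theta$ implies
$$\liminf_n\int_0^TF_n\,dt\ge\int_0^TQ^\varepsilon_{\rho_t}(\xi^\theta_t)\,dt . \tag{18}$$
By the previous paragraph and Lemma C.1, $Z_n\rightharpoonup Z:=\xi^\theta\sqrt\rho$. Let $q^\varepsilon_t(\cdot,\cdot)$ be the bilinear form of $q_t^\varepsilon$. For $\omega>0$ put
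$$G_n(t)=F_n(t)-2q_t^\varepsilon\big(Z(t),Z_n(t)\big)+q_t^\varepsilon(Z(t))+\omega\|Z_n(t)\|_2^2 .$$
Since $F_n\ge0$, we have $G_n(t)\ge-C\omega^{-1}\|Z(t)\|_2^2$, which is integrable.

Fix $t$. Every subsequence has a further subsequence along which either $\|Z_n(t)\|_2\to\infty$ or $Z_n(t)\rightharpoonup Z'$ for some $Z'$. In the first case $G_n(t)\to\infty$. In the second, Proposition 2.2(b) gives $\liminf G_n(t)\ge q_t^\varepsilon(Z'-Z(t))\ge0$. Hence $\liminf_nG_n(t)\ge0$ along the whole sequence. Fatou's lemma and the weak convergence of $Z_n$ now give
$$\liminf_n\int_0^TF_n\,dt\ge\int_0^Tq_t^\varepsilon(Z(t))\,dt-\omega\limsup_n\|Z_n\|^2_{L^2(dx\,dt)} .$$
Letting $\omega\to0$ proves (18).

Now let $\theta_n$ be as in (iii). Applying (17) to the constant sequence $\theta^\star_\varepsilon$ gives
$$\limsup_n\,h_n^{-1}L_{h_n,\varepsilon_n}(\theta_n)\le\mathcal L_\varepsilon(\theta^\star_\varepsilon). \tag{19}$$
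So $\theta_n$ is bounded in $H$. By (18), (19) and weak lower semicontinuity of the norm, every weak limit point minimises $\mathcal L_\varepsilon$ on $\Theta$. Hence $\theta_n\rightharpoonup\theta^\star_\varepsilon$, and the values converge. Subtracting (18) from (19) gives $\limsup\|\theta_n\|_H\le\|\theta_\varepsilon^\star\|_H$, so the convergence is strong. ∎

## D Closed form for Ornstein–Uhlenbeck processes

*Proof of Corollary 3.1.* Centre the coordinates at the mean of $\rho=\rho_t$. By (3), $\rho\xi^\theta$ is the difference between the time derivatives of the density under the model and under the truth. Both evolutions preserve Gaussian measures [1, Proposition 2.1], so
$$\xi^\theta=\mathsf g+\sum_i\frac{\mathsf v_ix_i}{\ell_i}+\frac12\sum_{i,j}\mathsf B_{ij}\frac{x_ix_j-\ell_i1_{i=j}}{\ell_i\ell_j}.$$

Let $\pi$ be the centred Gaussian measure of mass $\tilde m$ under which the pairs $(x_i,y_i)$ are independent, with variances $\tilde\ell_i$ and correlation $r_i$. By Lemma A.1, $\pi$ is optimal if
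$$\varepsilon\log\pi+|x-y|^2+\gamma\,(\log\sigma\oplus\log\sigma)=\beta\,(\log\rho\oplus\log\rho).$$
The coefficients of $x_iy_i$ and $x_i^2$ give
$$\varepsilon r_i=2\tilde\ell_i(1-r_i^2),\qquad\frac{1-r_i}{r_i}+\frac\gamma{2\tilde\ell_i}=\frac\beta{2\ell_i}.$$
These are equivalent to the stated equations for $r_i$ and $\tilde\ell_i$. The constant term gives the stated equation for $\tilde m$.

The functions $1$, $x_i$ and $x_ix_j-\tilde\ell_i1_{i=j}$ (for $i\le j$) are orthogonal in $L^2(\sigma)$. They are eigenfunctions of $K$ with eigenvalues $1$, $r_i$ and $r_ir_j$. Expanding $\xi^\theta$ in these functions and using (4) gives the first formula.

As $\varepsilon\to0$, we have $1-\tau\sim\varepsilon/\gamma$, $1-r_i\sim\varepsilon/(4\ell_i)$, $\tilde\ell_i\to\ell_i$ and $\tilde m\to m$. The second formula follows from the continuity of $q$. ∎

The computation in [1] takes $\hat\rho_{t_i}$ to be the model Ornstein–Uhlenbeck law restarted from $\rho_{t_{i-1}}$. For continuous coefficients this choice has the same limit. The square root of a Gaussian density is a smooth $L^2$-valued function of its parameters, so $Z_n(t)\to\xi_t^\theta\sqrt{\rho_t}$ in $L^2(dx)$, with norms bounded uniformly in $t$. Proposition 2.2(a) and (13) then give (17).
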